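\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\epsth}{\eps_{\mathit{th}}}
\newcommand{\epslb}{\eps_{\mathit{LB}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dcl}{D_{\mathrm{cl}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1}}

\title{Auditing Differential Privacy with Secret Poison:\\ How Much of $\eps$ Can an Audit Certify?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
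The auditing theorem of Jagielski, Ullman and Oprea uses group privacy to turn a poisoning attack into a lower confidence bound on $\eps$. We prove a stronger form of it, in which the poison is generated from a secret and each $\delta$ term is discounted by the chance of guessing the rest of that secret. Together with a new attack, it is asymptotically optimal for full-batch DP-SGD. With $T$ training runs and $n$ poisoning points per run, where $nT=\delta^{-\theta}$ and $\delta\to0$, it certifies the fraction $(\sqrt\theta+\sqrt{2-\theta})/2$ of the true $\eps$. No valid audit certifies more, even with adaptive gradients and access to every iterate. Audits that use a fixed pool of canaries, such as the original audit and the standard one-run audits, certify at most the fraction $\sqrt\theta$. In particular, one run and $O(\ln(1/\delta)/\eps)$ poisoning points certify any fraction below $1/\sqrt2$, whereas a fixed pool needs $nT\ge\delta^{-1/2+o(1)}$ to approach that fraction.
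\end{abstract}

\section{Introduction}

A privacy audit runs an algorithm on chosen datasets and reports a number $\epslb$ such that, with high confidence, the algorithm is not $(\eps,\delta)$-differentially private for any $\eps<\epslb$. Jagielski, Ullman and Oprea~\cite{JUO20} gave such an audit for differentially private stochastic gradient descent (DP-SGD). They plant $k$ poisoning points, estimate the probability of a distinguishing event with and without them, and apply group privacy. Their main theorem says that the resulting bound is valid for every algorithm. This matters, because an implementation with a bug need not behave like the algorithm that was analyzed.

The difficulty is that $\delta$ is meant to be very small. For an algorithm with Gaussian noise, the true $\eps$ is decided by outputs of probability about $\delta$, and an affordable experiment never sees them. Later audits obtain more samples by testing many points, called canaries, in each run~\cite{SNJ23,Pillutla+23,MMC25}. The number of samples is still limited by the number of canaries times the number of runs. One can instead fit a Gaussian privacy curve and extrapolate to small $\delta$~\cite{Nasr+23}, but the result is then no longer valid for every algorithm~\cite{Koskela26}. We ask how much of $\eps$ a valid audit can certify when its budget is far below $1/\delta$.

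\subsection{Our Contributions}

\mypar{A Stronger Auditing Theorem.}
Group privacy adds the $k$ points one at a time. It charges $\delta$ at step $i$ and multiplies that charge by $e^{(k-i)\eps}$. We let the points and the distinguishing event depend on a secret that is revealed gradually. The charge at step $i$ can then be multiplied by $\beta_i$, the best chance of producing an output in the event when only the first $i$ parts of the secret are known. The resulting audit is valid for every algorithm and every sample size (Theorem~\ref{thm:valid}). When there is no secret, it is the audit of \cite[Theorem~2]{JUO20}.

\mypar{An Attack with a Drifting Trigger.}
Our attack, \textsc{DriftBKD}, places its points along a slow random walk on the unit sphere. Nearby points reinforce one another, and each contains fresh randomness that keeps the $\beta_i$ small. Suppose that we audit full-batch DP-SGD with $T$ runs and $n$ poisoning points per run, where $nT=\delta^{-\theta+o(1)}$ and $0\le\theta<1$. If $n$ is at least logarithmic in $1/\delta$ and the clean data leave enough directions unused, we certify the fraction
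\begin{equation}\label{eq:kappa}
\kappa(\theta)=\frac{\sqrt\theta+\sqrt{2-\theta}}{2}
\end{equation}
of the true $\eps$ in the limit $\delta\to0$, using only the final models. Every audit with a fixed pool of $n$ canaries is limited to the fraction $\sqrt\theta$.

\mypar{The Limit of Auditing.}
No valid audit exceeds $\kappa(\theta)$. This holds for every loss function and dimension, even if the auditor sees all iterates and chooses its datasets adaptively. We prove it by constructing a more private algorithm that the auditor cannot tell apart from the real one. Our logarithmic number of poisoning points is also of optimal order when $\theta=0$. Theorem~\ref{thm:main} collects these results.

\subsection{Related Work}

\mypar{Auditing with Many Canaries.}
Steinke, Nasr and Jagielski~\cite{SNJ23} audit in one run by including a random subset of a fixed set of canaries. Mahloujifar, Melis and Chaudhuri~\cite{MMC25} extend this approach to trade-off functions. Keinan, Shenfeld and Ligett~\cite{KSL25} characterize its limits for pure differential privacy. Pillutla et al.~\cite{Pillutla+23} allow both the adjacent datasets and the event to be random. Our Lemma~\ref{lem:group} builds on that idea: with $k=1$ and $\beta_1=1$ it is their lifted privacy inequality.

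\mypar{Auditing a Privacy Curve.}
Several methods obtain nearly tight values of $\eps$ by working within a family of trade-off functions or a Gaussian model of the scores~\cite{Nasr+23,Andrew+24,MMC25,Xiang+25,Agrawal+26}. Refuting a curve is weaker than refuting $(\eps,\delta)$-privacy at a specified $\delta$, and Koskela~\cite{Koskela26} gives examples in which the conversion overstates $\eps$. We keep the assumption-free notion of validity from~\cite{JUO20}.

\mypar{Secret Points and Group Privacy.}
The closest precedent for our attack is the lower bound of Steinke and Ullman~\cite{SU16}. They repeat secret fingerprinting rows about $\ln(1/\delta)/\eps$ times and apply group privacy, which gives the dependence on $\ln(1/\delta)$ in private estimation up to constant factors. The use of a random canary to obtain a known null distribution also appears in~\cite{Carlini+19,Andrew+24}. To our knowledge, the discounted $\delta$ terms, the drifting trigger and the sharp constant~\eqref{eq:kappa} are new.

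\mypar{Tools for the Converse.}
Our construction adapts the Lipschitz extension of log-densities used by Borgs et al.~\cite{BCSZ18}. We control its total mass with a martingale form of Vitale's Wills functional inequality~\cite{Vitale96}. We derive that form from Talagrand's transport inequality~\cite{Talagrand96}, whose proof is known to give a causal coupling~\cite{BBLZ17}.

\section{Measuring Privacy with a Secret}

\subsection{Background}

An algorithm $\cA$ is \emph{$(\eps,\delta)$-DP}~\cite{DMNS06,DKMMN06} if
\[
\Pr[\cA(D)\in\cO]\le e^\eps\Pr[\cA(D')\in\cO]+\delta
\]
for all adjacent datasets $D,D'$ and all measurable $\cO$. Section~\ref{sec:measure} holds for any adjacency relation. Elsewhere, datasets are multisets and adjacency means adding or removing one row, as in standard DP-SGD accounting. We write $\Phi$ for the standard normal distribution function and $\|\cdot\|$ for the Euclidean norm.

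\mypar{DP-SGD.}
Let $g_x(w)$ be the negative gradient of the loss of row $x$ at model $w$, clipped to norm $C$ and divided by $C$. Thus $\|g_x(w)\|\le1$. From a public initialization $w_0$, DP-SGD~\cite{Abadi+16} computes, for $t=1,\dots,S$,
\begin{equation}\label{eq:sgd}
y_t=\frac1\sigma\sum_{x\in B_t}g_x(w_{t-1})+Z_t,
\qquad w_t=w_{t-1}+\eta C\sigma\,y_t .
\end{equation}
The $Z_t$ are independent standard Gaussian vectors, $\eta$ is a fixed step size, and the batch $B_t$ contains each row independently with probability $q$. We call the case $q=1$ \emph{DP-GD}. Throughout,
\[
\mu=\frac{q\sqrt S}{\sigma},\qquad L=\ln\frac1\delta,\qquad b=\sqrt{2L},\qquad \eps_*=\mu b .
\]

\subsection{A Statistical Test with Discounted Group Privacy}\label{sec:measure}

In place of two datasets and an output set, our audit takes the following input.

\begin{definition}
A \emph{poisoning plan} of length $k$ with \emph{guessing probabilities} $\beta_0,\dots,\beta_k$ consists of finitely valued random variables $\omega_0,\dots,\omega_k$, datasets $D_0,\dots,D_k$ and an output set $\cO$, such that:
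\begin{itemize}
\item $D_i$ is determined by $\omega_0,\dots,\omega_i$, and consecutive datasets are adjacent;
\item $\cO$ is determined by $\omega_0,\dots,\omega_k$;
\item $\Pr[y\in\cO\mid\omega_0,\dots,\omega_i]\le\beta_i$ for every $i$ and every fixed output $y$.
\end{itemize}
An \emph{$m$-fold plan} consists of $m$ jointly distributed plans $(D_0^j,\dots,D_k^j,\cO^j)$, $j\in[m]$, with the same guessing probabilities and the same final dataset $D_k$.
\end{definition}

The plan is drawn independently of the coins of $\cA$. The numbers $\beta_i$ depend only on the auditor's own randomness, so they can be computed without any model of $\cA$.

\begin{lemma}[Discounted Group Privacy]\label{lem:group}
Given a plan, let $p_i=\Pr[\cA(D_i)\in\cO]$. Then $p_0\le\beta_0$. If $\cA$ is $(\eps,\delta)$-DP, then
\[
p_k\le e^{k\eps}p_0+\delta\sum_{i=1}^k\beta_i\,e^{(k-i)\eps}.
\]
\end{lemma}

\begin{proof}
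Let $\psi_i(y)=\Pr[y\in\cO\mid\omega_0,\dots,\omega_i]\in[0,\beta_i]$. Given $\omega_0,\dots,\omega_i$, the datasets $D_i$ and $D_{i-1}$ are fixed, so the outputs on them are independent of $\cO$. Hence $p_i=\E\psi_i(\cA(D_i))$ and, for $i\ge1$, $p_{i-1}=\E\psi_i(\cA(D_{i-1}))$. The first identity gives $p_0\le\beta_0$. For fixed $\omega_0,\dots,\omega_i$, privacy gives
\[
\int_0^{\beta_i}\Pr[\psi_i(\cA(D_i))>t]\,dt
\le e^\eps\int_0^{\beta_i}\Pr[\psi_i(\cA(D_{i-1}))>t]\,dt+\delta\beta_i .
\]
Averaging yields $p_i\le e^\eps p_{i-1}+\delta\beta_i$, and the lemma follows by induction.
\end{proof}

Algorithm~\ref{alg:audit} inverts this inequality, using Clopper--Pearson limits~\cite{CP34} as in~\cite{JUO20}. Reference runs on $D_0$ are now optional, since $\beta_0$ already bounds $p_0$. Whether to make them is decided in advance.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{Algorithm $\cA$, an $m$-fold plan, $\delta\ge0$, number of trials $T$, error probability $\alpha$}
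$\mathrm{ct}=\mathrm{ct}_0=0$\;
\For{$t\in[T]$}{
 Draw the plan afresh, and draw $j\in[m]$ uniformly\;
 Increment $\mathrm{ct}$ if $\cA(D_k)\in\cO^1\cup\dots\cup\cO^m$\;
 Optional reference run: increment $\mathrm{ct}_0$ if $\cA(D_0^j)\in\cO^j$\;
}
$\hat p=\textsc{ClopperPearsonLower}(\mathrm{ct},T,\alpha/2)$\;
$\hat p_0=\beta_0$, or $\min\{\beta_0,\textsc{ClopperPearsonUpper}(\mathrm{ct}_0,T,\alpha/2)\}$ with reference runs\;
Define $U(\eps)=e^{k\eps}\hat p_0+\delta\sum_{i=1}^k\beta_ie^{(k-i)\eps}$\;
\Return $\epslb=\inf\{\eps\ge0:\ \hat p\le m\,U(\eps)\}$\;
\caption{Measuring $\eps$ with a Poisoning Plan}\label{alg:audit}
\end{algorithm}

\begin{theorem}\label{thm:valid}
For every algorithm $\cA$, every $m$-fold plan and all $\delta,T,\alpha$, the following holds with probability at least $1-\alpha$: $\cA$ is not $(\eps,\delta)$-DP for any $\eps$ below the output $\epslb$ of Algorithm~\ref{alg:audit}.
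\end{theorem}

Take a deterministic plan with $m=1$, all $\beta_i=1$, and reference runs. For $\delta=0$ the output is the positive part of $\ln(\hat p/\hat p_0)/k$, so we recover \cite[Theorem~2]{JUO20}. For $\delta>0$ we recover the extension in their Appendix~A.

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Let $p=\Pr[\cA(D_k)\in\bigcup_j\cO^j]$ and $\bar p_0=\frac1m\sum_j\Pr[\cA(D_0^j)\in\cO^j]\le\beta_0$. The counts are binomial with these success probabilities. So with probability at least $1-\alpha$ we have $\hat p\le p$ and $\bar p_0\le\hat p_0$. On this event, if $\cA$ is $(\eps,\delta)$-DP, a union bound and Lemma~\ref{lem:group} give $\hat p\le p\le mU(\eps)$. Therefore $\epslb\le\eps$.
\end{proof}

\section{Secret Poisoning Attacks}

\subsection{Poisoning Unused Directions}

The clipping-aware attack of~\cite{JUO20} pushes the model in a direction in which the clean data vary little. We use the exact version of this condition. A learning problem has \emph{$d$ free coordinates} if there is a set $V$ of $d$ model coordinates, in some orthonormal basis, with two properties. The gradients of the clean rows vanish on $V$, and for each unit vector $v\in\R^V$ there is a row $x$ with $g_x\equiv v$. We identify that row with $v$.

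Gradient canaries and linear losses supply such rows. So does least squares, up to an event of arbitrarily small probability: a row with features $v$ and a large label $Y$ has $g_x(w)=v$ whenever $w\cdot v\le Y-C$.

From the final model the auditor computes $y=(w_S-w_0)/(\eta C\sigma\sqrt S)$, restricted to $V$. If DP-GD is run with poisoning points $v_1,\dots,v_k$, then by~\eqref{eq:sgd},
\begin{equation}\label{eq:obs}
y=\mu\sum_{i=1}^kv_i+Z,\qquad Z\sim\cN(0,\mathbb I_d).
\end{equation}

A rough calculation shows why it is not enough to repeat one secret point. With $k$ copies, we can choose a likely event with $\beta_0\approx e^{-k^2\mu^2/2}$. But the first copy reveals the whole secret, so $\beta_1=1$. A single run then refutes $\eps$ when $k\eps<\min\{k^2\mu^2/2,L\}$. The best choice is $k=b/\mu$, which gives $\eps_*/2$.

\subsection{Drifting Triggers}

\textsc{DriftBKD} (Algorithm~\ref{alg:drift}) releases the secret in $K$ parts. Each new point mixes the previous point with a small amount of a fresh random direction $e_i$. That direction persists for about $\tau$ further points, so its total amplitude in $y$ is $c=\mu\sqrt{2\tau+1}$. It therefore contributes evidence $I\approx c^2/2$. As long as $I\ge\eps$, the evidence cancels the factor $e^\eps$ charged for the point. Only the $J$ repeated points at the end are left uncompensated.

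\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{Integers $\tau\ge J\ge0$, $K\ge1$ and $r\ge c^2$, and slack $h>2c\sqrt K$, where $c=\mu\sqrt{2\tau+1}$}
$k=K+J$,\quad $\lambda=c/\sqrt r$,\quad $I=c^2(1-\lambda^2)/2$\;
Take disjoint blocks $V_1,\dots,V_K$ of $r$ free coordinates each\;
Let $v_0$ be the unit vector of one further free coordinate\;
\For{$i\in[K]$}{
 Draw uniform signs $\omega_i=(s_j)_{j\in V_i}$, and let $e_i$ equal $s_j/\sqrt r$ on $V_i$ and $0$ elsewhere\;
 $v_i=\big(\tau v_{i-1}+\sqrt{2\tau+1}\,e_i\big)/(\tau+1)$\;
}
$v_{K+1}=\dots=v_k=v_K$\;
Let $D_i$ be the starting dataset $D_0$ with $v_1,\dots,v_i$ added\;
$X_l(y)=\sum_{j\in V_l}\big(\lambda s_jy_j-\ln\cosh(\lambda y_j)\big)$ for $l\in[K]$\;
$\cO=\big\{y:\ \sum_{l=i+1}^KX_l(y)\ge(K-i)I-h\ \text{ for all }0\le i<K\big\}$\;
\caption{\textsc{DriftBKD}: Poisoning Points and Output Set}\label{alg:drift}
\end{algorithm}

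Every $v_i$ is a unit vector, because $e_i\perp v_{i-1}$ and $\tau^2+2\tau+1=(\tau+1)^2$. The variables $\omega_i$ with $i>K$ are constants. To obtain an $m$-fold plan, we run $m$ independent copies on disjoint coordinates. For each copy, $\omega_0$ holds the signs of the other copies, and $D_0$ holds the clean data together with the other copies' points.

\begin{lemma}\label{lem:drift}
\textsc{DriftBKD} has the following properties.
\begin{enumerate}
\item It is a plan with $\beta_i=\min\{1,e^{h-(K-i)I}\}$. For $0\le\eps\le I$,
\[
U(\eps)\le e^{h+J\eps}\big(e^{-K(I-\eps)}+k\delta\big).
\]
\item Let $t_*=\Phi^{-1}(1-4Kc^2/h^2)$ and let $y$ be as in~\eqref{eq:obs}. For every value of the signs and every fixed vector $\xi$,
\[
\Pr[y+\xi\in\cO]\ge\Phi\big(t_*-\mu(\tau-J)-\|\xi\|\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For fixed $y$, the variables $e^{X_l(y)}$ depend on disjoint sets of signs and have mean one. For $i<K$, Markov's inequality applied to $\prod_{l>i}e^{X_l(y)}$ gives the stated $\beta_i$. For $i\ge K$ the stated value is $1$. The first term of $U(\eps)$ is at most $e^{k\eps}\beta_0\le e^{h+J\eps-K(I-\eps)}$. Since $\eps\le I$, each $\beta_ie^{(k-i)\eps}$ is at most $e^{h+J\eps}$.

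(2) The recursion says $v_i+\tau(v_i-v_{i-1})=\sqrt{2\tau+1}\,e_i$. Summing it gives
\[
\mu\Big(\sum_{i=1}^Kv_i+\tau v_K\Big)=c\sum_{i=1}^Ke_i+\mu\tau v_0 .
\]
So $y^\circ=y+\mu(\tau-J)v_K$ has coordinates $y^\circ_j=\lambda s_j+Z_j$ on the blocks. The summands of the $X_l(y^\circ)$ are therefore independent copies of $\lambda W-\ln\cosh(\lambda W)$ with $W\sim\cN(\lambda,1)$. Since $\ln\cosh t\le t^2/2$, each has mean at least $\lambda^2(1-\lambda^2)/2$. Each is a $2\lambda$-Lipschitz function of $W$, so its variance is at most $4\lambda^2$.

Thus the $X_l(y^\circ)$ are independent, with mean at least $I$ and variance at most $4c^2$. Kolmogorov's maximal inequality, applied in the order $l=K,\dots,1$, gives
\[
\Pr[y^\circ\in\cO]\ge1-4Kc^2/h^2=\Phi(t_*).
\]
By the Neyman--Pearson lemma, moving the mean of a Gaussian with identity covariance by a distance $\Delta$ leaves such a set with probability at least $\Phi(t_*-\Delta)$. The means of $y^\circ$ and $y+\xi$ are at distance at most $\mu(\tau-J)+\|\xi\|$.
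\end{proof}

\section{Optimality and Discussion}

\subsection{Setup}

\mypar{Audits.}
Fix a clean dataset $\Dcl$ of any size. An \emph{$(n,T)$-audit} calls $\cA$ at most $T$ times and returns a number $\epslb$. Each call uses a dataset obtained from $\Dcl$ by at most $n$ \emph{edits}, meaning insertions or deletions. The edits may be random and may depend on earlier outputs. The audit is \emph{valid} if $\Pr[\epslb>\eps]\le\alpha$ for every $\eps$ and every $(\eps,\delta)$-DP algorithm.

The audit has a \emph{fixed pool} if the edits in every call are chosen from the same deterministic multiset of at most $n$ edits. This covers~\cite{JUO20} and every other test of a fixed pair of datasets. It also covers the guessing games of~\cite{SNJ23,MMC25}, where $n$ counts the candidate canaries. If a pool is drawn at random but the audit is valid for each draw, our bound applies to each draw.

\mypar{Asymptotic Regime.}
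We fix $\alpha\in(0,1)$ and $\theta\in[0,1)$, and let $\delta\to0$. Everything else may vary with $\delta$, subject to
\begin{equation}\label{eq:regime}
\eps_*=\Omega(1),\qquad \eps_*=o(L),\qquad nT=\delta^{-\theta+o(1)} .
\end{equation}
This includes both a fixed privacy target $\eps_*$ and a fixed noise level $\mu$. The second condition says that $\mu=o(b)$.

Let $\epsth$ be the bound for DP-GD given by exact Gaussian composition~\cite{BW18,DRS22}. It is the smallest $\eps$ with $\E(1-e^{\eps-\mu^2/2-\mu G})_+\le\delta$, where $G\sim\cN(0,1)$. If there is a free coordinate, then by~\eqref{eq:obs} it is the true privacy parameter. For fixed $\kappa,\kappa'>0$ and $\eps=\kappa\eps_*$, the expectation lies between
\[
(1-e^{-\kappa'\eps_*})\,\Phi\big(\mu/2-(\kappa+\kappa')b\big)\qquad\text{and}\qquad\Phi(\mu/2-\kappa b).
\]
It therefore equals $\delta^{\kappa^2+o(1)}$, and $\epsth=(1+o(1))\eps_*$.

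\subsection{Results and Discussion}

\begin{theorem}\label{thm:main}
Suppose that the audited algorithm is DP-GD and that~\eqref{eq:regime} holds.
\begin{enumerate}
\item[(a)] For each $\kappa<\kappa(\theta)$ there is a constant $c_0$ with the following property. If $n\ge c_0L/\eps_*$ and there are at least $(1+\eps_*)n$ free coordinates, then Algorithm~\ref{alg:audit} with \textsc{DriftBKD} gives a valid $(n,T)$-audit that uses only final models and satisfies
\[
\Pr[\epslb\ge\kappa\epsth]\to1 .
\]
\item[(b)] For each $\kappa>\kappa(\theta)$ and every learning problem, every valid $(n,T)$-audit, even one that sees all iterates, satisfies
\begin{equation}\label{eq:fail}
\limsup_{\delta\to0}\Pr[\epslb\ge\kappa\epsth]\le\alpha .
\end{equation}
\item[(c)] If the audit in (b) has a fixed pool, then~\eqref{eq:fail} holds for every $\kappa>\sqrt\theta$.
\item[(d)] If $\theta=0$ and $n=o(L/\eps_*)$, then every audit as in (b) satisfies~\eqref{eq:fail} for every $\kappa>0$.
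\end{enumerate}
\end{theorem}

The right side of~\eqref{eq:fail} cannot be lowered, since a valid audit may output $\infty$ with probability $\alpha$. We prove (a) here and the other parts in Appendix~\ref{app:converse}. All conditions on $\kappa$ are strict, so in the proofs we may replace $\epsth$ by $\eps_*$. We also use that $\kappa(\theta)>\sqrt\theta$ and that $\kappa(\theta)$ is the positive root of
\begin{equation}\label{eq:root}
\kappa^2+(\kappa-\sqrt\theta)^2=1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume $\kappa>\sqrt\theta$. By~\eqref{eq:root}, $2\kappa(\kappa-\sqrt\theta)<1-\theta$. Choose constants $\kappa_2>\kappa_1>\kappa$ and $\nu$ such that
\begin{equation}\label{eq:choice}
2\kappa(\kappa_2-\nu)<1-\theta,
\end{equation}
with $\nu=0$ if $\theta=0$ and $0<\nu<\sqrt\theta$ otherwise. Set
\[
\tau=\Big\lceil\frac{\kappa_2b}{\mu}\Big\rceil,\quad
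J=\tau-\Big\lfloor\frac{\nu b}{\mu}\Big\rfloor,\quad
K=\Big\lceil\frac{L}{(\kappa_1-\kappa)\eps_*}\Big\rceil,\quad
r=\Big\lceil\frac{c^2}{1-\kappa_1/\kappa_2}\Big\rceil,\quad
h=L^{2/3}.
\]
Since $b/\mu=2L/\eps_*\to\infty$, we have $2\kappa_2\eps_*\le c^2=O(\eps_*)$. It follows that $I\ge\kappa_1\eps_*$ and $Kc^2=O(L)$, and so $t_*\to\infty$.

For a suitable constant $c_0$, one copy of the attack uses $k\le c_0L/\eps_*$ points and $Kr+1\le(1+\eps_*)c_0L/\eps_*$ coordinates. So there is room for $m=\lfloor n\eps_*/(c_0L)\rfloor\ge1$ copies, and $mT=\delta^{-\theta+o(1)}$. We make no reference runs. The audit is valid by Theorem~\ref{thm:valid}.

Let $\eps=\kappa\eps_*$. Then $K(I-\eps)\ge L$ and $J\eps=(2\kappa(\kappa_2-\nu)+o(1))L$. Lemma~\ref{lem:drift}(1) and~\eqref{eq:choice} give
\[
mT\,U(\eps)\le mT(k+1)\,\delta\,e^{h+J\eps}
=\delta^{\,1-\theta-2\kappa(\kappa_2-\nu)+o(1)}\to0 .
\]
If $\mathrm{ct}\ge1$, then $\hat p\ge1-(1-\alpha/2)^{1/T}\ge\alpha/(2T)$. For small $\delta$ this exceeds $mU(\eps)$. Since $U$ is nondecreasing, we then have $\epslb\ge\eps$.

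It remains to show that $\Pr[\mathrm{ct}\ge1]\to1$. The $mT$ events $\{y\in\cO^j\}$, one for each copy in each run, are independent. Since $\mu(\tau-J)\le\nu b$, Lemma~\ref{lem:drift}(2) shows that each has probability at least $\Phi(t_*-\nu b)$. If $\theta=0$, this tends to $1$. If $\theta>0$, it is at least $\Phi(-\nu b)=\delta^{\nu^2+o(1)}$, and $mT\delta^{\nu^2+o(1)}\to\infty$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
\hline
Budget $nT$ & $\delta^{-o(1)}$ & $\delta^{-1/4}$ & $\delta^{-1/2}$ & $\delta^{-3/4}$\\
\hline
Upper limit for a fixed pool & $0$ & $0.500$ & $0.707$ & $0.866$\\
\textsc{DriftBKD}, and upper limit for all audits & $0.707$ & $0.911$ & $0.966$ & $0.992$\\
\hline
\end{tabular}
\caption{The limiting fraction of $\epsth$ that can be certified, from Theorem~\ref{thm:main}.}\label{tab:frac}
\end{table}

\mypar{Comparison with Earlier Audits.}
Table~\ref{tab:frac} compares the two fractions. To certify a fraction $\kappa\in(1/\sqrt2,1)$, a fixed pool needs $\theta\ge\kappa^2$, while the optimal exponent is $(\kappa-\sqrt{1-\kappa^2})^2$. For $\kappa=0.9$ these exponents are $0.81$ and about $0.22$.

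Drawing fresh canaries in each run, as in~\cite{Pillutla+23}, does not by itself pass $\sqrt\theta$. Such an audit reports $\ln((\hat p_1-\delta)/\hat p_0)$ for adjacent datasets, where $\hat p_0$ is an upper confidence limit from $O(nT)$ samples, so that $\hat p_0\ge\delta^{\theta+o(1)}$. DP-GD is $(\kappa\eps_*,\delta^{\kappa^2+o(1)})$-DP. Hence, for $\kappa>\sqrt\theta$, we have $\hat p_1\le(e^{\kappa\eps_*}+o(1))\hat p_0$ whenever the confidence limits hold.

\mypar{Subsampling.}
Part (a), with $\eps_*$ in place of $\epsth$, also holds for $q<1$ if the number of epochs satisfies $qS\ge\eps_*$. Indeed, $v_i$ is sampled $N_i\sim\mathrm{Bin}(S,q)$ times, independently over $i$. For each copy this adds $\xi=\mu\sum_i(N_i/(qS)-1)v_i$ to~\eqref{eq:obs}. The vector $\xi$ is independent of $Z$, and $\E\|\xi\|^2\le k\mu^2/(qS)=O(1)$. So $\|\xi\|\le t_*/2$ with probability tending to $1$. By Lemma~\ref{lem:drift}(2), each copy succeeds with probability at least $(1-o(1))\Phi(t_*/2-\nu b)$, and the rest of the proof is unchanged. We claim optimality only for $q=1$.

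\section{Conclusion and Future Directions}

Letting the poison depend on a gradually revealed secret strengthens the audit of~\cite{JUO20} without adding any assumption on the audited algorithm. For DP-GD it reaches the largest fraction of $\eps$ that a valid audit can certify. Several questions remain:
\begin{itemize}
\item How much of the gain is visible at moderate $\delta$? Theorem~\ref{thm:valid} and our lemmas hold at finite parameters, but $\kappa(\theta)$ is a limit. We have not optimized the lower-order terms or run experiments.
\item What is the exact fraction with subsampling, or when adjacency means replacing a row?
\item Can a drifting trigger attain $\kappa(\theta)$ when the clean gradients leave no direction unused?
\end{itemize}

\appendix

\section{A Gaussian Inequality for Adaptive Gradients}

Let $\varphi$ be the standard Gaussian density on $\R^N$. A measurable map $\pi:\R^N\to\R^N$ is \emph{predictable} if its $j$th coordinate depends only on the first $j-1$ coordinates of its argument. In that case $\varphi(y-\pi(y))$ is a probability density. Under it, the $j$th coordinate of $y-\pi(y)$ is standard normal given the earlier coordinates of $y$.

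We first record a tail bound. Let $Y$ and $G$ be random vectors such that each $G_j$ is a function of $Y_1,\dots,Y_j$ and is standard normal given $Y_1,\dots,Y_{j-1}$. Let $v$ be predictable with $\|v\|\le1$ everywhere. Conditioning on one coordinate at a time gives $\E\exp(a\,v(Y)\cdot G-a^2\|v(Y)\|^2/2)=1$, so $\E e^{a\,v(Y)\cdot G}\le e^{a^2/2}$. For $a\ge1$, both $\mathbf 1[t>a]$ and $(t-a)_+$ are at most $e^{a(t-a)}$. Hence
\begin{equation}\label{eq:tail}
\Pr[v(Y)\cdot G>a]\le e^{-a^2/2},\qquad \E\big(v(Y)\cdot G-a\big)_+\le e^{-a^2/2}.
\end{equation}

We also use the one-dimensional inequality of Talagrand~\cite{Talagrand96}. If $X$ has a density and distribution function $F$, then for every real $t$,
\begin{equation}\label{eq:t2}
\E\big(X-t-\Phi^{-1}(F(X))\big)^2\le2\,\KL\big(\mathrm{law}(X)\,\|\,\cN(t,1)\big).
\end{equation}

\begin{lemma}\label{lem:mass}
Let $\pi,v_1,\dots,v_n$ be predictable, with $\|v_i\|\le1$ everywhere. For $\mu>0$ and $u\ge1$,
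\[
\int\max_{R\subseteq[n]}\ e^{-\mu u|R|}\,\varphi\Big(y-\pi(y)-\mu\sum_{i\in R}v_i(y)\Big)\,dy
\le\exp\big(n\mu e^{-u^2/2}\big).
\]
\end{lemma}

\begin{proof}
Put $z=y-\pi(y)$ and $\Delta_R=\mu\sum_{i\in R}v_i(y)$. The integrand is $\varphi(z)e^{\Psi(y)}$, where
\[
\Psi(y)=\max_R\big(\Delta_R\cdot z-\tfrac12\|\Delta_R\|^2-\mu u|R|\big)\in[0,\,n\mu\|z\|].
\]
Call the integral $W$. The integrand is at most the sum of the $2^n$ probability densities $\varphi(z-\Delta_R)$, and $\|z\|$ is integrable under each of them. So $1\le W\le2^n$. Let $P$ have density $\varphi(z)$, let $Q$ have density $\varphi(z)e^\Psi/W$, and let $Y\sim Q$. Then
\[
\KL(Q\|P)=\E\Psi(Y)-\ln W<\infty .
\]

Let $F_j$ be the conditional distribution function of $Y_j$ given $Y_1,\dots,Y_{j-1}$, and set $G_j=\Phi^{-1}(F_j(Y_j))$. The pair $(Y,G)$ satisfies the hypotheses of~\eqref{eq:tail}. Apply~\eqref{eq:t2} conditionally to each coordinate, with $t=\pi_j(Y)$, and sum using the chain rule for relative entropy. This gives $\E\|z(Y)-G\|^2\le2\KL(Q\|P)$.

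For every $R$ we have $\Delta_R\cdot z-\frac12\|\Delta_R\|^2\le\Delta_R\cdot G+\frac12\|z-G\|^2$. Maximizing over $R$ yields
\[
\Psi(Y)\le\mu\sum_{i=1}^n\big(v_i(Y)\cdot G-u\big)_++\tfrac12\|z(Y)-G\|^2 .
\]
Taking expectations and using~\eqref{eq:tail}, we get $\E\Psi(Y)\le n\mu e^{-u^2/2}+\E\Psi(Y)-\ln W$.
\end{proof}

\section{Analysis of Arbitrary Audits}\label{app:converse}

\mypar{Notation.}
Write the transcript $(y_1,\dots,y_S)$ in~\eqref{eq:sgd} as one vector $y\in\R^N$. It determines all iterates. Each row $x$ defines the predictable map
\[
v_x(y)=S^{-1/2}\big(g_x(w_0),\dots,g_x(w_{S-1})\big),\qquad\|v_x\|\le1 .
\]
We represent the insertion of $x$ by $v_x$ and its deletion by $-v_x$. In this appendix a dataset is identified with its minimal multiset $D$ of edits relative to $\Dcl$. For adjacent datasets these multisets differ by one element. DP-GD has density $\varphi(z_D)$, where
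\[
z_D=z_D(y)=y-\mu\sum_{x\in\Dcl}v_x(y)-\mu\sum_{v\in D}v(y).
\]
We usually omit the argument $y$.

\mypar{Reduction.}
Suppose that $\cB$ is $(\eps,\delta)$-DP and is within total variation distance $\zeta$ of DP-GD on each dataset that a valid audit can use. Coupling the calls one at a time shows that, on DP-GD,
\begin{equation}\label{eq:couple}
\Pr[\epslb>\eps]\le\alpha+T\zeta .
\end{equation}
If the audit sees only a function of the transcript, we apply that function to the output of $\cB$ as well. It remains to construct suitable algorithms $\cB$.

\begin{lemma}\label{lem:lookalike}
Let $1\le a\le u$ and $0<\mu\le u$. Put $\gamma=ue^{-a^2/2}$ and $M=1+3/(\mu u)$. There is an algorithm $\cB$, defined on all datasets, that is $(\eps',\delta')$-DP with
\[
\eps'=\mu u+\frac{\mu^2}2+M\gamma,\qquad
\delta'=\exp\Big(-\frac{u^2+(u-a)^2}{2}\Big).
\]
Its total variation distance from DP-GD on $D$ is at most $2M\gamma(|D|+M)$.
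\end{lemma}

At this value of $\eps'$, the usual Gaussian tail bound gives $\delta'\approx e^{-u^2/2}$. We gain the second factor by reducing the density wherever the noise has inner product above $a$ with some edit. An audit with $nT\ll e^{a^2/2}$ does not see this region. The reduction grows as fast as the unused part of the privacy budget allows.

\begin{proof}
Define the nondecreasing function
\[
f(s)=\int_{-\infty}^s\mathbf 1[t\ge a]\,(u-t)_+\,dt .
\]
It satisfies $f(s)\le u(s-a)_+$, and $f(s)=(u-a)^2/2$ for $s\ge u$. For multisets $E,D$ of edits, set
\[
s_E=\max_{v\in E}v\cdot z_E,\qquad
H_E=\varphi(z_E)\,e^{-f(s_E)},\qquad
\rho_D=\max_{E\subseteq D}e^{-\mu u|D\setminus E|}H_E ,
\]
with $s_\emptyset=-\infty$ and $f(-\infty)=0$.

\emph{Step 1: total mass.}
We have $H_E\le\varphi(z_E)$ and $z_E=z_D+\mu\sum_{v\in D\setminus E}v$. Lemma~\ref{lem:mass}, applied to the maps $-v$ for $v\in D$, gives $\int\rho_D\le\exp(|D|\mu e^{-u^2/2})\le e^{\gamma|D|}$. Under the density $\varphi(z_D)$, inequality~\eqref{eq:tail} gives
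\begin{equation}\label{eq:pen}
\E f(s_D)\le\sum_{v\in D}u\,\E(v\cdot z_D-a)_+\le\gamma|D| .
\end{equation}
Since $\rho_D\ge H_D$, Jensen's inequality gives $\int\rho_D\ge e^{-\gamma|D|}$. Thus
\begin{equation}\label{eq:mass}
\Big|\ln\int\rho_D\Big|\le\gamma|D| .
\end{equation}

\emph{Step 2: removing one edit.}
Fix $y$, and suppose that $v\in E$ has $t:=v\cdot z_E\le u$. Let $E'$ be $E$ with one copy of $v$ removed. Then $z_{E'}=z_E+\mu v$. It follows that $\ln(\varphi(z_E)/\varphi(z_{E'}))\le\mu t+\mu^2/2$ and $s_{E'}\le s_E+\mu$. Since $s_E\ge t$,
\[
f(s_{E'})-f(s_E)\le f(s_E+\mu)-f(s_E)\le\mu(u-s_E)_+\le\mu(u-t).
\]
Adding the two bounds gives
\begin{equation}\label{eq:step}
H_E\le e^{\mu u+\mu^2/2}H_{E'} .
\end{equation}
Suppose instead that $t>u$. Then $f(s_E)=(u-a)^2/2$, and
\[
\varphi(z_E)=\varphi(z_E-uv)\,e^{-ut+u^2\|v\|^2/2}\le e^{-u^2/2}\varphi(z_E-uv).
\]
In this case, therefore,
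\begin{equation}\label{eq:bad}
H_E\le\delta'\,\varphi(z_E-uv).
\end{equation}

\emph{Step 3: adjacent datasets.}
Let $D$ be $D'$ with one more edit $v$. The definition of $\rho$ gives
\begin{equation}\label{eq:easy}
\rho_{D'}\le e^{\mu u}\rho_D .
\end{equation}
For the other direction, consider the term of $\rho_D$ indexed by $E$. If $E\subseteq D'$, that term is at most $\rho_{D'}$. Otherwise $v\in E$, and removing it gives $E'\subseteq D'$ with $|D'\setminus E'|=|D\setminus E|$. Either~\eqref{eq:step} or~\eqref{eq:bad} then applies. So at every $y$,
\begin{equation}\label{eq:hard}
\rho_D\le e^{\mu u+\mu^2/2}\rho_{D'}+\delta'\Lambda,
\qquad
\Lambda=\max_{E\subseteq D}e^{-\mu u|D\setminus E|}\varphi(z_E-uv).
\end{equation}
The map $uv$ is predictable and can be absorbed into $\pi$ in Lemma~\ref{lem:mass}. Hence $\int\Lambda\le e^{\gamma|D|}$.

\emph{Step 4: normalization.}
Let $\chi_D=e^{-M\gamma(|D|+M)}$, and write $\int\chi_D\rho_D=e^{-t_D}$. By~\eqref{eq:mass},
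\[
0<(M-1)\gamma(|D|+M)\le t_D\le(M+1)\gamma(|D|+M).
\]
Let $\cB(D)$ have density $\chi_D\rho_D$ on $\R^N$, and place the remaining mass $1-e^{-t_D}$ on a symbol $\bot$. For adjacent $D,D'$, in either order,
\[
\frac{t_D}{t_{D'}}\le\frac{M+1}{M-1}\Big(1+\frac1M\Big)\le e^{3/(M-1)}=e^{\mu u}.
\]
The function $1-e^{-t}$ is increasing and concave and vanishes at $0$. So the two probabilities of $\bot$ are also within a factor $e^{\mu u}$.

For $D,D'$ as in Step~3 we have $\chi_{D'}=e^{M\gamma}\chi_D$ and $\chi_D\int\Lambda\le1$. Together with~\eqref{eq:easy} and~\eqref{eq:hard}, this proves that $\cB$ is $(\eps',\delta')$-DP. We may replace $\bot$ by any fixed transcript, since that is post-processing.

Finally, the densities of $\cB(D)$ and of DP-GD are both at least $\chi_DH_D$. By~\eqref{eq:pen}, their total variation distance is at most
\[
1-\E\big[\chi_De^{-f(s_D)}\big]\le M\gamma(|D|+M)+\gamma|D|\le2M\gamma(|D|+M).\qedhere
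\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $\kappa_1\in(\kappa(\theta),\kappa)$. By~\eqref{eq:root} there is $\nu\in(\sqrt\theta,\kappa_1)$ with $\kappa_1^2+(\kappa_1-\nu)^2\ge1$. For small $\delta$, Lemma~\ref{lem:lookalike} applies with $u=\kappa_1b$ and $a=\nu b$. It gives $\delta'\le\delta$, $M=O(1)$ and $\gamma=\delta^{\nu^2+o(1)}$. Since $\mu=o(b)$ and $\eps_*=\Omega(1)$, we have $\eps'=(\kappa_1+o(1))\eps_*<\kappa\eps_*$. In~\eqref{eq:couple}, $T\zeta=O(nT\gamma)=\delta^{\nu^2-\theta+o(1)}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\mathcal P$ be the pool. Choose $\nu\in(\sqrt\theta,\kappa)$, and put $a=\nu b$ and $\zeta=n\mu e^{-a^2/2}$. For $D\subseteq\mathcal P$ define
\[
\rho_D=\max_{E\subseteq\mathcal P}e^{-\mu a|D\triangle E|}\varphi(z_E),
\]
where $|D\triangle E|$ is the $\ell_1$ distance between the multiplicities. One edit changes $\ln\rho_D$ by at most $\mu a$. We have $\rho_D\ge\varphi(z_D)$. Lemma~\ref{lem:mass}, applied to $-v$ for $v\in D$ and to $v$ for $v\in\mathcal P\setminus D$, gives $\int\rho_D\le e^\zeta$.

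Let $\cB(D)$ have density $\rho_D/\int\rho_D$, and extend $\cB$ to all datasets by $\cB(D)=\cB(D\cap\mathcal P)$. Then $\cB$ is $(\mu a+\zeta,0)$-DP. On subsets of $\mathcal P$ it is within total variation distance $1-e^{-\zeta}\le\zeta$ of DP-GD. Since $\mu a=\nu\eps_*$ and $T\zeta\to0$, the claim follows from~\eqref{eq:couple}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Put $a=\kappa b/4$ and $\Sigma_D=\sum_{v\in D}v$. Let $\mathrm{clip}$ be the projection of $\R$ onto $[-a-n\mu,\,a+n\mu]$. Let $\cB(D)$ have density proportional to
\[
\rho_D=\varphi(z_\emptyset)\exp\Big(\mu\sum_{v\in D}\mathrm{clip}(v\cdot z_\emptyset)-\frac{\mu^2}2\min\{\|\Sigma_D\|,n\}^2\Big).
\]
One edit changes $\ln\rho_D$ by at most $\mu a+2n\mu^2$. So $\cB$ is $(2\mu a+4n\mu^2,0)$-DP. The assumption on $n$ gives $n\mu^2=o(\eps_*)$, so this parameter is $(\kappa/2+o(1))\eps_*$.

Now let $|D|\le n$. We have $\mathrm{clip}(t)\le\max\{t,-a-n\mu\}$, and $\|\Sigma_E\|^2-\|\Sigma_D\|^2\le2n|D\setminus E|$ for $E\subseteq D$. These give
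\[
\rho_D\le\max_{E\subseteq D}e^{-\mu a|D\setminus E|}\varphi(z_E).
\]
By Lemma~\ref{lem:mass}, $\int\rho_D\le\exp(n\mu e^{-a^2/2})$. If $|v\cdot z_D|\le a$ for all $v\in D$, then no clipping occurs and $\rho_D=\varphi(z_D)$. By~\eqref{eq:tail}, this event has probability at least $1-2ne^{-a^2/2}$ under DP-GD. So~\eqref{eq:couple} applies with $\zeta=(2+\mu)ne^{-a^2/2}$, and $T\zeta\to0$ because $\theta=0$.
\end{proof}

\end{document}
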